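# Ranking Distinct Items in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ranking in generalized linear bandits when the reward at each position depends on the item above it and no item may be shown twice. The known longest-path method for this model allows repetitions. We determine what can be learned efficiently once they are forbidden. If the parameters of the $L$ positions span a space of dimension $r$, a polynomial-time algorithm loses $O(L^{r/(r+2)})$ per round against the best ranking, after a polynomial burn-in and without knowing $r$. For every fixed $r$ and every link with nonzero curvature, this is optimal up to a constant factor unless $\mathrm{NP}=\mathrm{RP}$. For smaller losses, we determine the exponent of the necessary running time under the exponential time hypothesis.

## 1 Introduction

In a *multi-armed bandit*, a learner repeatedly picks an arm, sees a noisy reward, and is judged by its regret against the best arm. Generalized linear bandits let the arms share information through feature vectors (Filippi et al. 2010). A recommender has a harder task. It must fill $L$ positions with $L$ different items, and the performance of an item depends both on its position and on its neighbors.

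For learning such lists, Radlinski, Kleinberg, and Joachims (2008) run one bandit per position and compete with a $1-1/e$ fraction of the best coverage. Lagrée, Vernade, and Cappé (2016) study the position-based model, and Li, Lattimore, and Szepesvári (2019) add item features to a broad class of click models. In these last two works, the best list is found by sorting. Shidani, Deligiannidis, and Doucet (2022) removed that restriction by giving each position its own parameter, its own link, and a dependence on the preceding item. They play a longest path in a layered graph, and their bound is $\tilde O(Ld\sqrt T)$ in dimension $d$ once the confidence radius is expanded. However, a path can visit the same item in many layers. With identical positions and no neighbor effect, the longest path shows the best item $L$ times. Their result therefore leaves open whether a ranking of distinct items can be learned efficiently.

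With known rewards, choosing distinct items is a time-dependent traveling salesman problem (Picard and Queyranne 1978). Fotakis, Krysta, and Telelis (2011) and Gatti et al. (2016) study related problems for advertisements. The latter prove APX-hardness for arbitrary pairwise effects, give multiplicative approximations, and state an exact algorithm for one product form of the rewards. In low dimension, approximation schemes exist when the cost is a distance that does not depend on the position (Arora 1998). These results give neither a vanishing relative loss nor a lower bound for the general model above.

### Our Contribution

Let $r$ be the dimension spanned by the position parameters. Position discounts give $r=1$, whatever the number of features. For fixed $r$, we determine the regret per round that remains after learning, as a function of the running time.

| Regret per round | Sufficient time per round | Lower bound |
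|---|---|---|
| $O(L^{r/(r+2)})$ | polynomial | a small enough constant factor implies $\mathrm{NP}=\mathrm{RP}$ |
| $O(L^{1-2p/r})$, for $\frac r{r+2}<p\le1$ | $K^{O(L^p)}\cdot$ polynomial | the exponent $p$ is optimal under randomized ETH |
| $0$ | $2^{O(L)}\cdot$ polynomial | that of the case $p=1$ |

Here $K$ is the number of items. When mean rewards are bounded away from zero, the first row gives a $1-O(L^{-2/(r+2)})$ fraction of the optimum, with no submodularity assumption.

The algorithm rounds a fractional flow in the layered graph. Its main step shows that an optimal flow uses items in few essentially different ways. This step adapts Minty's (1962) parametrization of monotone sets, which McCann, Pass, and Warren (2012) used for optimal transport plans. Fixing half of the blocks at a vertex of a linear program follows Alon and Graur (2020), and regrouping after each halving follows Karmarkar and Karp (1982). The last row of the table is a direct use of color coding (Alon, Yuster, and Zwick 1995). To our knowledge, both sides of the first two rows are new.

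## 2 Notation and Setting

There are $K>L\ge2$ items with known vectors $v_1,\dots,v_K\in\mathbb R^d$. A known vector $v_0$ describes what precedes the list. A *list* is any $a=(a^1,\dots,a^L)\in[K]^L$, with $a^0=0$. A *ranking* is a list with distinct entries, and $\mathcal A$ is the set of rankings.

Following Shidani, Deligiannidis, and Doucet (2022), a *super-arm* at position $l$ is a possible value $(i,j)$ of $(a^{l-1},a^l)$. Its feature is $x^l_{ij}=v_j+w_lv_i$, where $w_l$ is a known weight. We write $x^l(a)$ for the feature of list $a$ at position $l$. In round $t$, the learner plays $a_t\in\mathcal A$ and observes

$$o_t^l=f^l(\langle\theta^l,x^l(a_t)\rangle)+\eta_t^l,\qquad l\in[L].$$

The links $f^l$ are known and the parameters $\theta^l$ are unknown. Given the past and $a_t$, each $\eta_t^l$ is centered and $1$-subgaussian. The mean reward and the regret are

$$F(a)=\sum_{l=1}^Lf^l(\langle\theta^l,x^l(a)\rangle),\qquad \mathcal R_T=T\max_{a\in\mathcal A}F(a)-\mathbb E\sum_{t=1}^TF(a_t).$$

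**Assumption 1.** For known constants, $\|v_i\|\le m_1$, $\theta^l\in\Theta=\{\theta:\|\theta\|\le m_2\}$, and $|w_l|\le m_3$. On the interval $|z|\le m_1m_2(1+m_3)$, each link is twice differentiable, with $|f^l|\le1$, $0<c_1\le\dot f^l\le c_2$, and $|\ddot f^l|\le c_3$.

This assumption holds throughout. We also assume that links and their first derivatives can be evaluated to any accuracy in polynomial time. The *rank* of an instance is the dimension of the span of $\theta^1,\dots,\theta^L$. The letter $C$ denotes quantities that depend only on the constants in Assumption 1 and, polynomially, on the rank bound $r\ge1$.

We say that a learner has *loss* $\Delta(L)$ on a class of instances if, for some fixed $\kappa>0$, every instance and horizon satisfy

$$\mathcal R_T\le\Delta(L)\,T+\mathrm{poly}(K,L,d)\,T^{1-\kappa}.\tag{1}$$

A learner is *efficient* if each round takes time $\mathrm{poly}(K,L,d,T)$. It may be randomized and may know $T$.

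## 3 The Graph-Based Approach with Item Capacities

We first solve the planning problem that an optimistic learner faces. Its input is a nonempty finite set $\mathcal P^l\subset\Theta$ for each position. The goal is a ranking that maximizes

$$U(a)=\sum_{l=1}^LU^l(a),\qquad U^l(a)=\max_{\vartheta\in\mathcal P^l}f^l(\langle\vartheta,x^l(a)\rangle).$$

Taking $\mathcal P^l=\{\theta^l\}$ gives $U=F$. Let $\mathcal P=\bigcup_l\mathcal P^l$. Estimated parameters have low rank only approximately, which motivates the next definition.

**Definition 1.** For $0\le\epsilon\le1$, the input is *$(r,\epsilon)$-flat* if there are vectors $\bar\vartheta\in\Theta$, one for each $\vartheta\in\mathcal P$, that span a space of dimension at most $r$ and satisfy $|\langle\vartheta-\bar\vartheta,v_i-v_j\rangle|\le\epsilon$ for all $i,j\in[K]$.

**The Relaxation.** A *pinning* $\pi$ fixes the items at some positions and leaves the others *free*. Let $\#_i(a)$ count the occurrences of item $i$ in $a$. For a distribution $\mu$ over lists, define

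$$J(\mu)=\mathbb E_\mu U(a)-4\sum_{i=1}^K\big(\mathbb E_\mu\#_i(a)-1\big)_+.$$

The penalty is $4$ because replacing one entry changes $U$ by at most $4$. Let $\Phi(\pi)$ be the maximum of $J$ over distributions on lists that agree with $\pi$.

Lists are paths in the layered graph with vertices $(l,i)$ and one edge for each super-arm. The value $J(\mu)$ is a concave piecewise linear function of the flow induced by $\mu$. A linear program followed by a path decomposition therefore gives an optimal $\mu$ supported on at most $LK^2$ lists.

**Placements.** Fix a maximizer in $U^l$ for each super-arm, and denote the one used by $a$ by $\vartheta^l(a)$. Set

$$h^l(a)=\dot f^l(\langle\vartheta^l(a),x^l(a)\rangle)\,\vartheta^l(a),\qquad g^l(a)=h^l(a)+w_{l+1}h^{l+1}(a),$$

omitting the last term when $l=L$. Thus $g^l(a)$ is the gradient of the reward with respect to the vector at position $l$, with the maximizers held fixed. Define the pseudometric $D(i,j)=\max_{\vartheta\in\mathcal P}|\langle\vartheta,v_i-v_j\rangle|$, and let $\beta=c_3(1+m_3)^2/2$.

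**Lemma 1.** *For all lists $a$ and $b$,*
$$U(b)\ge U(a)+\sum_l\langle g^l(a),v_{b^l}-v_{a^l}\rangle-\beta\sum_lD(a^l,b^l)^2.$$

**Definition 2.** The *placement* of $a$ at position $l$ is the pair $(a^l,g^l(a))$.

- A set of placements is *stable* if any two members $(i,g)$ and $(i',g')$ satisfy
$$\langle g-g',v_i-v_{i'}\rangle\ge-2\beta D(i,i')^2.\tag{2}$$
- Two placements are *$\rho$-close* if $D(i,i')\le\rho$ and $|\langle g-g',v_j-v_{j'}\rangle|\le\rho^2$ for all items $j,j'$ with $D(j,j')\le2\rho$.
- A *$\rho$-net* of a set of placements is a maximal subset in which no two members are $\rho$-close. Its members are called *centers*. The *type* of a placement is the first center to which it is $\rho$-close.

Exchanging items of the same type costs only $O(\rho^2)$. In rank $r$, a placement has $r$ coordinates for its item and $r$ for its gradient, so there could be about $\rho^{-2r}$ types. Optimality reduces this to about $\rho^{-r}$.

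**Lemma 2.** *(a) If $\mu$ attains $\Phi(\pi)$, the placements at free positions of all lists in its support form a stable set. The placements of a ranking that maximizes $U$ also form a stable set.*

*(b) There is a constant $1\le A\le C$ with the following property. If the input is $(r,\epsilon)$-flat, $m\ge1$, and $\rho\ge A(m^{-1/r}+\sqrt\epsilon)$, then every $\rho$-net of a stable set has at most $m$ centers.*

**Splicing Paths.** With $m$ types, we cut the positions into $O(m)$ blocks and choose a path separately in each block, preserving the total demand for each type. At most $m$ blocks need to remain random.

**Lemma 3.** *Let $\pi$ have $n\ge1$ free positions and let $\mu$ attain $\Phi(\pi)$. Suppose we are given $\mu$ and a $\rho$-net with $m$ centers for its placements at free positions. In polynomial time, we can extend $\pi$ to a pinning $\pi'$ with at most $n/2$ free positions and*
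$$\Phi(\pi')\ge\Phi(\pi)-C(n\rho^2+m).$$

> **Algorithm 1: Splice**
>
> 1. Start from the empty pinning $\pi$.
> 2. While $\pi$ has $n\ge1$ free positions:
>    - Compute $\mu$ attaining $\Phi(\pi)$ and collect its placements at free positions.
>    - For $\rho=1/L,2/L,4/L,\dots$, greedily build a $\rho$-net. Stop once a net has one center.
>    - Choose the net that minimizes $n\rho^2+m$, where $m$ is its size, and update $\pi$ by Lemma 3.
> 3. Replace every surplus occurrence of an item by an unused item, and return the ranking.

**Theorem 1.** *Splice runs in polynomial time. On every $(r,\epsilon)$-flat input, it returns a ranking $a$ with*
$$U(a)\ge\max_{b\in\mathcal A}U(b)-C\big(L^{r/(r+2)}+\epsilon L\big).$$

The proofs are in Appendix A. Splice is given neither $r$ nor $\epsilon$, and the degree of its running time does not depend on them.

## 4 Distinct Ranking UCB Algorithm

Write $x_s^l=x^l(a_s)$ and $V_t^l=I+\sum_{s<t}x_s^l(x_s^l)^{\mathsf T}$. Let $Q^l$ be an antiderivative of $f^l$, and let $\hat\theta_t^l$ minimize the convex function

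$$\mathcal L_t^l(\theta)=\frac{c_1}2\|\theta\|^2+\sum_{s<t}\Big(Q^l(\langle\theta,x_s^l\rangle)-o_s^l\langle\theta,x_s^l\rangle\Big)$$

over $\Theta$. Define

$$\Gamma=d\log\Big(1+\frac{Tm_1^2(1+m_3)^2}d\Big),\qquad R=1+m_2+\frac{\sqrt{2\log(L^2T)+\Gamma}}{c_1}.$$

The confidence set and the width of a feature are

$$\mathcal C_t^l=\{\theta\in\Theta:\|\theta-\hat\theta_t^l\|_{V_t^l}\le R\},\qquad W_t^l(x)=2R\|x\|_{(V_t^l)^{-1}}.$$

**Lemma 4.** *With probability at least $1-1/(LT)$, we have $\theta^l\in\mathcal C_t^l$ for all $l\le L$ and $t\le T$.*

> **Algorithm 2: DistinctUCB**, with tolerance $\epsilon\in(0,1]\cup\{\infty\}$
>
> In each round $t$:
> 1. If $W_t^l(x_{ij}^l)>\epsilon/2$ for some position $l$ and super-arm $(i,j)$ with $i\ne j$, play any ranking that has this super-arm at position $l$.
> 2. Otherwise, let $\mathcal P^l$ contain one maximizer of $\langle\theta,x^l_{ij}\rangle$ over $\mathcal C_t^l$ for each super-arm at position $l$. Play the output of Splice.

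**Theorem 2.** *DistinctUCB is efficient.*

*(a) With $\epsilon=L^{-2/3}$, for every $r$ and every instance of rank at most $r$,*
$$\mathcal R_T\le CL^{r/(r+2)}\,T+\tilde O(d^2L^{10/3}).$$

*(b) With $\epsilon=\infty$, and $C$ taken for $r=d$, every instance satisfies*
$$\mathcal R_T\le CL^{d/(d+2)}\,T+\tilde O(Ld\sqrt T).$$

The proofs are in Appendix B. The notation $\tilde O$ hides logarithms and the constants of Assumption 1. Part (a) adapts to the unknown rank and gives loss $O(L^{1/3})$ for position discounts. Part (b) keeps the statistical term known for lists with repetitions. Appendix E extends both parts to longer windows of neighbors.

## 5 A Matching Lower Bound

If all links are affine, then $F$ is an affine function of the assignment of items to positions, and planning is a bipartite matching problem. We show that any curvature makes the term linear in $T$ unavoidable.

Fix a function $f$ with values in $[0,1]$ that is twice continuously differentiable near $0$, with $\dot f(0)>0$ and $\ddot f(0)\ne0$. Every increasing, non-affine $C^2$ link has this form locally, after shifting its argument and normalizing its values. One example is the logistic link with any nonzero intercept.

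An *$f$-instance* has Bernoulli rewards, weights $w_l\in\{0,\pm1/4\}$, and links $f^l=\gamma_lf$ with known examination probabilities $\gamma_l\in(0,1]$. It satisfies Assumption 1 with constants that depend only on $f$, as fixed in Appendix C.

**Lemma 5.** *Fix $f$ and $r$. There is $c>0$ for which the following holds. From a 3-CNF formula with $n$ clauses, one can compute an integer $k$ with $n\le k\le n\,\mathrm{polylog}(n)$. For any integer $M\ge1$, one can then build a number $F^\circ$ and an $f$-instance with $d=r$, $L=\Theta(kM)$, and $K\le2L$, such that:*

- *if the formula is satisfiable, then $\max_{\mathcal A}F=F^\circ$;*
- *otherwise, $\max_{\mathcal A}F\le F^\circ-G$, where $G=ck\min\{1,Mk^{-2/r}\}$.*

*The construction takes time $\mathrm{poly}(n,M)$ for any inverse polynomial accuracy.*

The two terms in $G$ correspond to the two costs in Lemma 3. A ranking must either switch between paths many times or replace many items by nearby ones.

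**Theorem 3.** *For every such $f$ and every $r\ge1$, there is $c>0$ such that no efficient learner has loss $cL^{r/(r+2)}$ on the $f$-instances with $d=r$, unless $\mathrm{NP}=\mathrm{RP}$. This holds even if the learner is told the parameters.*

The proofs are in Appendix C. Together with Theorem 2, this shows that the optimal loss of an efficient learner is $\Theta(L^{r/(r+2)})$, provided $\mathrm{NP}\ne\mathrm{RP}$.

## 6 Trading Time for Regret

The randomized exponential time hypothesis (ETH) implies that no randomized algorithm decides 3-CNF formulas with $n$ clauses in time $2^{o(n)}$ (Impagliazzo, Paturi, and Zane 2001).

**Theorem 4.** *Fix $r\ge1$ and $r/(r+2)<p\le1$.*

*(a) On instances of rank at most $r$, loss $CL^{1-2p/r}$ is attainable in time $K^{O(L^p)}\mathrm{poly}(d,T)$ per round.*

*(b) Assume randomized ETH, fix $f$ as in Section 5, and let $p'<p$. No learner with time $K^{O(L^{p'})}\mathrm{poly}(K,T)$ per round has loss $O(L^{1-2p/r})$ on the $f$-instances with $d=r$.*

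*(c) On all instances, regret $\tilde O(Ld\sqrt T)$ is attainable in time $2^{O(L)}\mathrm{poly}(K,d,T)$ per round.*

The proof is in Appendix D. The running time therefore jumps at the threshold. For example, take $r=1$ and polynomially many items. Loss $O(L^{1/3})$ takes polynomial time, while loss $L^{1/3-\delta}$ takes time $\exp(L^{1/3+\delta/2\pm o(1)})$ for any small fixed $\delta>0$.

## 7 Conclusion

For rankings of distinct items with neighbor effects, the best loss attainable in polynomial time is of order $L^{r/(r+2)}$ unless $\mathrm{NP}=\mathrm{RP}$. Smaller losses follow the trade-off of Theorem 4. We did not optimize the burn-in of Theorem 2(a). Our hard instances also allow the position effects to rise and fall along the list, and we do not know whether monotone discounts admit a smaller loss.

## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.

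Alon, N.; and Graur, A. 2020. Efficient splitting of measures and necklaces. arXiv:2006.16613.

Alon, N.; Yuster, R.; and Zwick, U. 1995. Color-coding. *J. ACM* 42(4).

Arora, S. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45(5).

Awerbuch, B.; and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74(1).

Dinur, I. 2007. The PCP theorem by gap amplification. *J. ACM* 54(3).

Filippi, S.; Cappé, O.; Garivier, A.; and Szepesvári, C. 2010. Parametric bandits: The generalized linear case. *NeurIPS*.

Fotakis, D.; Krysta, P.; and Telelis, O. 2011. Externalities among advertisers in sponsored search. *SAGT*.

Gatti, N.; Rocco, M.; Serafino, P.; and Ventre, C. 2016. Towards better models of externalities in sponsored search auctions. arXiv:1604.04095.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4).

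Karmarkar, N.; and Karp, R. M. 1982. An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*.

Lagrée, P.; Vernade, C.; and Cappé, O. 2016. Multiple-play bandits in the position-based model. *NeurIPS*.

Li, S.; Lattimore, T.; and Szepesvári, C. 2019. Online learning to rank with features. *ICML*.

McCann, R. J.; Pass, B.; and Warren, M. 2012. Rectifiability of optimal transportation plans. *Canad. J. Math.* 64(4).

Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29(3).

Papadimitriou, C. H.; and Yannakakis, M. 1991. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43(3).

Picard, J.-C.; and Queyranne, M. 1978. The time-dependent traveling salesman problem and its application to the tardiness problem in one-machine scheduling. *Oper. Res.* 26(1).

Radlinski, F.; Kleinberg, R.; and Joachims, T. 2008. Learning diverse rankings with multi-armed bandits. *ICML*.

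Shidani, A.; Deligiannidis, G.; and Doucet, A. 2022. Ranking in generalized linear bandits. arXiv:2207.00109.

## Appendix A: Splice Proofs

### A.1 Proof of Lemma 1

The parameter $\vartheta^l(a)$ is a candidate in the maximum defining $U^l(b)$. Taylor's theorem gives

$$U^l(b)\ge U^l(a)+\langle h^l(a),x^l(b)-x^l(a)\rangle-\frac{c_3}2(D_l+m_3D_{l-1})^2,$$

where $D_l=D(a^l,b^l)$ and $D_0=0$. Summed over $l$, the linear terms equal $\sum_l\langle g^l(a),v_{b^l}-v_{a^l}\rangle$. For the quadratic terms, use $(D_l+m_3D_{l-1})^2\le(1+m_3)(D_l^2+m_3D_{l-1}^2)$. ∎

We record one consequence. Suppose $b$ differs from $a$ only on a set $I'$ of positions. Suppose that, for each $l\in I'$, the placement of $a$ at $l$ is $\rho$-close to a center $(i_{c(l)},g_{c(l)})$, and that $D(b^l,i_{c(l)})\le\rho$. Then $D(a^l,b^l)\le2\rho$, so replacing $g^l(a)$ by $g_{c(l)}$ in Lemma 1 costs at most $\rho^2$. Hence

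$$U(b)\ge U(a)+\sum_{l\in I'}\langle g_{c(l)},v_{b^l}-v_{a^l}\rangle-(1+4\beta)|I'|\rho^2.\tag{3}$$

### A.2 Proof of Lemma 2

**Part (a).** Let $(i,g)$ and $(i',g')$ be placements of lists $a,a'$ in the support of $\mu$, at free positions $l,l'$. Obtain $b$ from $a$ by putting $i'$ at $l$, and obtain $b'$ from $a'$ by putting $i$ at $l'$. Move a small mass from $a$ to $b$ and the same mass from $a'$ to $b'$. This is possible also when $a=a'$. The pins and the expected item counts do not change. Optimality and Lemma 1 give

$$0\ge U(b)-U(a)+U(b')-U(a')\ge-\langle g-g',v_i-v_{i'}\rangle-2\beta D(i,i')^2.$$

For an optimal ranking, apply Lemma 1 to the ranking obtained by swapping the two entries.

**Part (b).** Among the vectors $\bar\vartheta$ of Definition 1, choose a basis of their span with maximum volume. This is a barycentric spanner (Awerbuch and Kleinberg 2008): by Cramer's rule, every $\bar\vartheta$ has coefficients in $[-1,1]$. Pad the basis with zeros to obtain $b_1,\dots,b_r$, and put $y_j=(\langle b_s,v_j\rangle)_{s\le r}$. Then $\|y_j\|\le C$, and all items satisfy

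$$D(j,j')\le\sqrt r\,\|y_j-y_{j'}\|+\epsilon,\qquad\|y_j-y_{j'}\|\le\sqrt r\,(D(j,j')+\epsilon).\tag{4}$$

Each gradient $g$ is a combination of at most two members of $\mathcal P$ with bounded coefficients. Expanding the corresponding $\bar\vartheta$ in the basis gives $\xi\in\mathbb R^r$ with $\|\xi\|\le C$ and

$$|\langle g,v_j-v_{j'}\rangle-\langle\xi,y_j-y_{j'}\rangle|\le C\epsilon\qquad\text{for all items }j,j'.\tag{5}$$

Take two members of a stable set, and write $\delta y=y_i-y_{i'}$ and $\delta\xi=\xi-\xi'$. With $\lambda=4\beta r$, Equations (2), (4), and (5) imply

$$\langle\delta\xi+\lambda\,\delta y,\ \delta y\rangle\ge-C\epsilon.$$

Assign to each placement the point $\zeta=\xi+(\lambda+1)y_i\in\mathbb R^r$. Expanding the square gives

$$\|\delta\zeta\|^2\ge\|\delta\xi+\lambda\,\delta y\|^2+\|\delta y\|^2-C\epsilon.$$

Therefore

$$\|\delta y\|+\|\delta\xi\|\le C(\|\delta\zeta\|+\sqrt\epsilon).\tag{6}$$

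All points $\zeta$ lie in a cube of side $C$. Divide it into $\lfloor m^{1/r}\rfloor^r\le m$ equal cubes. Among more than $m$ placements, two fall in the same small cube and so satisfy $\|\delta\zeta\|\le Cm^{-1/r}$.

Put $h=m^{-1/r}+\sqrt\epsilon$, so that $\epsilon\le\min\{h,h^2\}$. For these two placements, (4) and (6) give $D(i,i')\le Ch$. Whenever $D(j,j')\le2\rho$, Equations (4)–(6) give

$$|\langle g-g',v_j-v_{j'}\rangle|\le\|\delta\xi\|\sqrt r\,(2\rho+\epsilon)+C\epsilon\le Ch(\rho+h).$$

If $A$ is large enough and $\rho\ge Ah$, the two placements are $\rho$-close. They cannot both be centers. ∎

### A.3 Proof of Lemma 3

If $n<2m$, pin all free positions arbitrarily. Compared with $\mu$, the reward falls by at most $4n$ and the penalty rises by at most $4n$. The total is at most $16m$.

Now suppose $n\ge2m$. Let $I$ be the set of free positions, and let $p_i$ count the positions already pinned to item $i$. Denote the centers by $(i_c,g_c)$, for $c\in[m]$. For $a$ in the support of $\mu$ and $l\in I$, let $c(a,l)$ be the type of the placement.

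Set $\ell=\lfloor n/(2m)\rfloor\ge n/(4m)$. Split $[L]$ into $q=\lceil n/\ell\rceil\le4m$ consecutive blocks $B_1,\dots,B_q$, each with at most $\ell$ free positions. Define

$$s_k(a)=\sum_{l\in B_k}U^l(a)-\sum_{l\in B_k\cap I}\langle g_{c(a,l)},v_{a^l}\rangle,$$

$$X_{ic}=\mathbb E_\mu\big|\{l\in I:a^l=i,\ c(a,l)=c\}\big|,\qquad N_c=\sum_iX_{ic}.$$

For any nonnegative $K\times m$ matrix $Z$, let

$$H(Z)=\sum_{i,c}Z_{ic}\langle g_c,v_i\rangle-4\sum_i\Big(p_i+\sum_cZ_{ic}-1\Big)_+.$$

Then

$$J(\mu)=\sum_k\mathbb E_\mu s_k+H(X).\tag{7}$$

We round the two terms separately.

**Step 1: the blocks.** Choose distributions $\mu_1,\dots,\mu_q$ on the support of $\mu$ to maximize $\sum_k\mathbb E_{\mu_k}s_k$, subject to

$$\sum_k\mathbb E_{\mu_k}\big|\{l\in B_k\cap I:c(a,l)=c\}\big|=N_c\qquad(c\in[m]).$$

Taking every $\mu_k=\mu$ is feasible. This linear program has $q+m$ equality constraints, so an optimal vertex has at most $q+m$ positive entries. Each block needs at least one. Hence all but at most $m$ of the $\mu_k$ are point masses, and we call their blocks *settled*.

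The unsettled blocks contain at most $m\ell\le n/2$ free positions. Let $N'_c$ be the number of free positions of type $c$ in settled blocks. It is an integer with $N'_c\le\lfloor N_c\rfloor$.

**Step 2: the items.** Consider the nonnegative matrices that vanish wherever $X$ does, and whose row and column sums lie between the floors and ceilings of those of $X$. They form a polytope containing $X$. Its vertices are integral, because the constraint matrix is the incidence matrix of a bipartite graph. The function $H$ is affine on this polytope, since its kinks occur at integer row sums. An optimal vertex $Y$ therefore satisfies $H(Y)\ge H(X)$.

Choose an integer matrix $0\le Y'\le Y$ with column sums $N'_c$. In the settled blocks, pin $Y'_{ic}$ of the free positions of type $c$ to item $i$. This defines $\pi'$.

It remains to bound $\Phi(\pi')$. Adjust each column of $Y$ to have sum exactly $N_c$. A deficit is added to an entry with $X_{ic}>0$. An excess is removed from $Y-Y'$, which is possible because $N'_c\le N_c$. Each column changes by less than $1$ in total. The resulting matrix $X'$ vanishes wherever $X$ does, and

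$$X'\ge Y',\qquad H(X')\ge H(X)-Cm.\tag{8}$$

**Step 3: a distribution that agrees with $\pi'$.** Draw $a_k\sim\mu_k$ for each block, and give each $l\in B_k\cap I$ the type $c(a_k,l)$. Build a random list $b$ that follows $\pi'$ at all pinned positions. At a remaining position of type $c$, draw item $i$ with probability proportional to $X'_{ic}-Y'_{ic}$.

The expected number of remaining positions of type $c$ is $N_c-N'_c$, which is also the sum of these weights. So the expected number of positions in $I$ with type $c$ and item $i$ is exactly $X'_{ic}$. Moreover, every item used for type $c$ has $X_{ic}>0$, and hence $D(i,i_c)\le\rho$.

**Step 4: its value.** Let $a'_k$ agree with $b$ on $B_k$ and with $a_k$ elsewhere, and apply (3) to $a_k$ and $a'_k$. Outside $B_k$, the terms $U^l(a'_k)$ and $U^l(a_k)$ can differ only at the position just after the block. Inside $B_k$, the terms $U^l(a'_k)$ and $U^l(b)$ can differ only at the first position. Each difference is at most $2$. Thus

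$$\sum_{l\in B_k}U^l(b)\ge s_k(a_k)+\sum_{l\in B_k\cap I}\langle g_{c(a_k,l)},v_{b^l}\rangle-(1+4\beta)|B_k\cap I|\rho^2-4.$$

Sum over the blocks, take expectations, and subtract the penalty. This gives

$$\Phi(\pi')\ge\sum_k\mathbb E_{\mu_k}s_k+H(X')-(1+4\beta)n\rho^2-4q.$$

Step 1 and Equations (7) and (8) complete the proof. ∎

### A.4 Proof of Theorem 1

There are at most $1+\log_2L$ iterations. All placements are $\rho$-close once $\rho$ exceeds a constant, so each iteration builds $O(\log L)$ nets. It also solves at most three linear programs of polynomial size.

Consider an iteration with $n$ free positions, and put $h=n^{-1/(r+2)}+\sqrt\epsilon\ge1/L$. Either the search reaches some $\rho\in[Ah,2Ah]$, or it stops at a smaller $\rho$ with one center. In the first case, Lemma 2 gives at most $n^{r/(r+2)}$ centers. In both cases, Lemma 3 shows that $\Phi$ falls by at most $C(n^{r/(r+2)}+\epsilon n)$.

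Since $n$ at least halves in every iteration, the total decrease is at most $C(L^{r/(r+2)}+\epsilon L)$. Initially, $\Phi\ge\max_{\mathcal A}U$. At the end, the pinning is a list $a$, and $\Phi=U(a)-4\sum_i(\#_i(a)-1)_+$. The last step makes $\sum_i(\#_i(a)-1)_+$ replacements, each costing at most $4$. The returned ranking therefore has value at least the final $\Phi$. ∎

## Appendix B: DistinctUCB Proofs

We use Theorem 1 and Lemmas 10 and 11 of Abbasi-Yadkori, Pál, and Szepesvári (2011). For each $l$, they give, with probability at least $1-\delta$,

$$\Big\|\sum_{s<t}\eta_s^lx_s^l\Big\|^2_{(V_t^l)^{-1}}\le2\log(1/\delta)+\Gamma\qquad\text{for all }t\le T.\tag{9}$$

They also give the deterministic bound

$$\sum_{t=1}^T\min\big\{1,\|x_t^l\|^2_{(V_t^l)^{-1}}\big\}\le2\Gamma.\tag{10}$$

### B.1 Proof of Lemma 4

Fix $l$ and $t$ and omit these indices. The Hessian of $\mathcal L$ is at least $c_1V$ on $\Theta$. Optimality of $\hat\theta$ gives $\langle\nabla\mathcal L(\hat\theta),\theta-\hat\theta\rangle\ge0$. Hence

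$$c_1\|\theta-\hat\theta\|_V^2\le\langle\nabla\mathcal L(\theta),\theta-\hat\theta\rangle\le\Big\|c_1\theta-\sum_{s<t}\eta_sx_s\Big\|_{V^{-1}}\|\theta-\hat\theta\|_V.$$

Use $\|\theta\|_{V^{-1}}\le m_2$, apply (9) with $\delta=1/(L^2T)$, and take a union bound over $l$. ∎

### B.2 Proof of Theorem 2

Each round solves polynomially many convex programs and calls Splice at most once. Failure of the event in Lemma 4 contributes at most $2$ to the regret, so we work on that event. There, $|\langle\vartheta-\theta^l,x\rangle|\le W_t^l(x)$ for every $\vartheta\in\mathcal C_t^l$ and every $x$.

In a round that calls the planner, $U\ge F$ on every list, because the links are increasing. If the planner has additive error at most $\Delta$, then

$$\max_{\mathcal A}F-F(a_t)\le\Delta+U(a_t)-F(a_t)\le\Delta+\sum_l\min\{2,c_2W_t^l(x_t^l)\}.\tag{11}$$

**Infinite tolerance.** Every input is $(d,0)$-flat, so Theorem 1 gives $\Delta=CL^{d/(d+2)}$. By (10) and the Cauchy–Schwarz inequality, the last term of (11) sums to $O(LR\sqrt{T\Gamma})=\tilde O(Ld\sqrt T)$. This proves (b).

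**Finite tolerance.** If position $l$ triggers Step 1, then $\|x_t^l\|_{(V_t^l)^{-1}}>\epsilon/(4R)$. By (10), this happens at most $32R^2\Gamma/\epsilon^2$ times for each position. Each such round costs at most $2L$.

In every other round, all super-arms with distinct entries have width at most $\epsilon/2$. For items $j,j'$, write $v_j-v_{j'}=x^l_{ij}-x^l_{ij'}$, where $i$ is a third item, or $i=0$ if $l=1$. It follows that

$$|\langle\vartheta-\theta^l,v_j-v_{j'}\rangle|\le\epsilon\qquad\text{for all }\vartheta\in\mathcal P^l.$$

So the input is $(r,\epsilon)$-flat, with $\bar\vartheta=\theta^l$. For any planner with error $\Delta$ on such inputs, (11) gives

$$\mathcal R_T\le(\Delta+c_2\epsilon L)T+64L^2R^2\Gamma/\epsilon^2+2.\tag{12}$$

Take $\epsilon=L^{-2/3}$ and apply Theorem 1. Since $\epsilon L=L^{1/3}\le L^{r/(r+2)}$, this proves (a). ∎

**Numerical accuracy.** We have written the algorithms with exact link values and exact solutions of convex programs. Inverse polynomial accuracy suffices. An error $\epsilon'$ in the values of $U^l$ and the gradients adds $O(\epsilon')$ to (2), which the proof of Lemma 2 absorbs on replacing $\epsilon$ by $\max\{\epsilon,\epsilon'\}$. The extra $1$ in $R$ absorbs the error in the estimator. The remaining errors enter the reward bounds additively.

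## Appendix C: Lower Bound Proofs

### C.1 A Gap Problem for Exact Cover

We use the quasi-linear PCP theorem (Dinur 2007), followed by the degree reduction of Papadimitriou and Yannakakis (1991). Together, they map a 3-CNF formula with $n$ clauses, in polynomial time, to one with at most $n\,\mathrm{polylog}(n)$ clauses in which each variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates a constant fraction of the new clauses. By taking disjoint copies, we may assume that there are at least $n$ new clauses.

Apply the usual reduction to exact cover. Create one element for each variable, each clause, and each occurrence of a literal. There are two kinds of sets:

- For each variable and truth value, take the variable together with its occurrences made false by that value.
- For each clause and each nonempty subset of its occurrences, take the clause together with that subset.

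A satisfying assignment gives an exact cover. Conversely, a disjoint family defines a partial assignment. It satisfies every clause whose own element and whose variables are all covered. Each uncovered element affects only $O(1)$ clauses.

We obtain a system on $k$ elements, with $n\le k\le n\,\mathrm{polylog}(n)$, and absolute constants $D_0$ and $\delta_0>0$. Each set has at most $D_0$ elements, and each element lies in between $1$ and $D_0$ sets. In the satisfiable case there is an exact cover. Otherwise, every disjoint family leaves at least $\delta_0k$ elements uncovered.

### C.2 Proof of Lemma 5

**The link near zero.** Let $\psi=f-f(0)$, and let $\sigma\in\{\pm1\}$ be the sign of $\ddot f(0)$. Choose $z_0>0$ so that, on $[-5z_0,5z_0]$, we have $\dot f\ge\dot f(0)/2$ and the ratio of any two values of $\ddot f$ lies in $[0.99,1.01]$. For $0<z\le z_0$, put

$$\chi(z)=\frac{\psi(z)}{z\dot\psi(z)}-1.$$

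For $|u|\le2$, Taylor's theorem at $z$ gives a point $\zeta_u\in[-2z_0,2z_0]$ with

$$\frac{\psi(uz)}{z\dot\psi(z)}=u+\chi(z)+\frac{z\ddot\psi(\zeta_u)}{2\dot\psi(z)}(u-1)^2.$$

Setting $u=0$ shows that $\chi(z)=-z\ddot\psi(\zeta_0)/(2\dot\psi(z))$. Consequently,

$$\frac{\psi(uz)}{z\dot\psi(z)}=u+\chi(z)\big(1-\omega(u-1)^2\big)\quad\text{for some }\omega\in[0.99,1.01],\tag{13}$$

and $\omega=1$ when $u=0$. The function $\chi$ is continuous, has sign $-\sigma$, and tends to $0$ as $z\to0$. Fix

$$\tau=\min\{1/50,\ |\chi(z_0)|/2\},\qquad\eta=\tau/50,\qquad w=\sigma/4.$$

**Items and positions.** Let $\mathcal B\subset\mathbb R^r$ be the ball of radius $\eta$ around the first unit vector. Using a grid, choose a point $y(e)\in\mathcal B$ for each element $e$, with pairwise distances at least $\rho=\eta k^{-1/r}/(2\sqrt r)$. Create $M$ items with vector $y(e)$, called the *copies* of $e$.

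For each set $S$, create a *run* of $M|S|$ consecutive positions, and assign $M$ of them to each $e\in S$. A position $l$ assigned to $e$ has *target* $y_l=y(e)$. The list consists of all runs, so $kM\le L\le D_0kM$. Add $L$ *blank* items with vector $0$, so that $K\le2L$.

Set $v_0=0$. Set $w_l=0$ at the first position of each run and $w_l=w$ elsewhere.

**Parameters.** Define, backward from $q_L=y_L$,

$$q_l=y_l-w_{l+1}q_{l+1},\qquad h_l=\langle q_l,\ y_l+w_ly_{l-1}\rangle,$$

where $y_0=0$. Thus $q_l=\sum_j(-w)^jy_{l+j}$, summed to the end of the run. The sum $\lambda_l$ of these coefficients lies in $[3/4,4/3]$, and so does $\lambda_l(1+w_l)$. The sum of their absolute values is at most $4/3$. Hence

$$\big|\langle q_l,y\rangle/\lambda_l-1\big|\le3\eta\ \text{ for all }y\in\mathcal B,\qquad\|q_l\|\le1.4,\qquad0.7\le h_l\le1.4.\tag{14}$$

Next, define

$$\alpha_l=-\sigma\tau+\frac{1-\|y_l\|^2}2+\frac\tau5\big(\mathbf 1[l\text{ starts a run}]-\mathbf 1[l\text{ ends a run}]\big).$$

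This number has sign $-\sigma$, and $0.77\tau\le|\alpha_l|\le1.23\tau$. In particular, $\tau/2\le|\alpha_l/h_l|\le2\tau$. So there is $z_l\in(0,z_0]$ with $\chi(z_l)=\alpha_l/h_l$, and $z_l$ is bounded below by a positive constant depending only on $f$. Set

$$\theta^l=\frac{z_l}{h_l}\,q_l,\qquad\gamma_l=\frac{\gamma h_l}{z_l\dot\psi(z_l)},$$

where $\gamma>0$ depends only on $f$ and is small enough that every $\gamma_l\le1$.

The $\gamma_l$ are also bounded below by a positive constant. Assumption 1 therefore holds with $m_1=2$, $m_2=2z_0$, $m_3=1/4$, and $c_1,c_2,c_3$ depending only on $f$. Bisection solves the equation for $z_l$ to any inverse polynomial accuracy, since $\chi$ is Lipschitz away from $0$.

**The reward of a ranking.** Fix a ranking $a$ and write $\nu_l=v_{a^l}$. Let $s_l=1$ if $a^l$ is a copy and $s_l=0$ if it is blank. Put

$$u_l=\langle q_l,\ \nu_l+w_l\nu_{l-1}\rangle/h_l.$$

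Then $\langle\theta^l,x^l(a)\rangle=u_lz_l$, and $|u_l|\le2$ by (14). Equation (13) gives

$$\frac{f^l(u_lz_l)-f^l(0)}\gamma=h_lu_l+\alpha_l\big(1-\omega_l(u_l-1)^2\big).\tag{15}$$

By the definition of $q_l$, we have $\sum_lh_lu_l=\sum_l\langle y_l,\nu_l\rangle$. Define

$$E_l=\alpha_l\big(s_l-1+\omega_l(u_l-1)^2\big)+\frac\tau5(s_l-s_{l-1})\,\mathbf 1[l\text{ does not start a run}].$$

The last term of (15) equals $\alpha_ls_l-E_l$ plus the second summand of $E_l$. Over a run, these second summands add up to $\frac\tau5(s_{\rm last}-s_{\rm first})$. This cancels the endpoint terms in $\sum_l\alpha_ls_l$.

Let $P(y)=(1+\|y\|^2)/2-\sigma\tau$, which is at least $1/2$ on $\mathcal B$. Let $\delta_l=s_l\|\nu_l-y_l\|$. Completing the square yields the identity

$$\frac{F(a)-\sum_lf^l(0)}\gamma=\sum_{l:s_l=1}P(\nu_l)-\frac12\sum_l\delta_l^2-\sum_lE_l.\tag{16}$$

**Bounding the terms $E_l$.** Call $l$ a *switch* if it does not start a run and $s_l\ne s_{l-1}$.

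Suppose $l$ is not a switch. If $s_l=0$, then $u_l=0$ and $E_l=0$. If $s_l=1$, then (14) gives $|u_l-1|\le2(\delta_l+\delta_{l-1}/4)$, so $|E_l|\le6\tau(\delta_l^2+\delta_{l-1}^2)$. The term $\delta_{l-1}$ is absent when $l$ starts a run. Since $\tau\le1/50$, the sum of $|E_l|$ over all these positions is at most $\frac14\sum_l\delta_l^2$.

Suppose $l$ is a switch. By (14), $u_l$ is within $0.01$ of $1/(1+w)$ if $s_l=1$, and within $0.01$ of $w/(1+w)$ if $s_l=0$. There are four cases.

| $\sigma$ | $(s_{l-1},s_l)$ | $u_l$, up to $0.01$ | Lower bound on $E_l/\tau$ |
|---|---|---|---|
| $-1$ | $(0,1)$ | $4/3$ | $0.2$ |
| $-1$ | $(1,0)$ | $-1/3$ | $0.77(0.99\cdot1.32^2-1)-0.2$ |
| $+1$ | $(0,1)$ | $4/5$ | $0.2-1.23\cdot1.01\cdot0.21^2$ |
| $+1$ | $(1,0)$ | $1/5$ | $0.77(1-1.01\cdot0.81^2)-0.2$ |

In every case, $E_l\ge\tau/20$.

Set $F^\circ=\sum_lf^l(0)+\gamma M\sum_eP(y(e))$. Let $N_u$ count the unused copies and $N_s$ the switches. Let $N_m$ count the *misplaced* copies, meaning those at a position assigned to another element. Each copy appears at most once in a ranking, so (16) implies

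$$F(a)\le F^\circ-\gamma\Big(\frac{N_u}2+\frac{\rho^2N_m}4+\frac{\tau N_s}{20}\Big).\tag{17}$$

**The satisfiable case.** Take an exact cover. Fill its runs with copies that match the targets, and fill all other runs with blanks. Every copy is used once, and all $\delta_l$ and $E_l$ vanish. By (16), this ranking has value $F^\circ$. By (17), it is optimal.

**The unsatisfiable case.** Fix any ranking. Call a run *occupied* if it contains a copy. An occupied run is *good* if it has no switch and fewer than $M/2$ misplaced copies, and *bad* otherwise. There are at most $N_s+2N_m/M$ bad runs.

A good run has no blanks, so it uses more than $M/2$ copies of each element of its set. The sets of the good runs are therefore disjoint, and they leave at least $\delta_0k$ elements uncovered. Each copy of such an element is unused, misplaced, or in a bad run. Hence

$$\delta_0kM\le N_u+N_m+D_0M(N_s+2N_m/M).$$

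It follows that $N_u=\Omega(kM)$, $N_m=\Omega(kM)$, or $N_s=\Omega(k)$. In each case, (17) gives $F(a)\le F^\circ-ck\min\{1,Mk^{-2/r}\}$, where $c>0$ depends only on $f$ and $r$. ∎

### C.3 Proof of Theorem 3

Suppose a learner has loss at most $G/8$ on an instance from Lemma 5. Build the instance accurately enough that all values of $F$ change by at most $G/100$. Since $1/G$ is polynomially bounded, there is a polynomial horizon $T$ for which (1) gives $\mathcal R_T\le GT/4$.

Simulate the learner with Bernoulli rewards, and accept if it plays a ranking of value greater than $F^\circ-3G/4$. An unsatisfiable formula is never accepted. For a satisfiable formula, Markov's inequality shows that the average regret is below $G/2$ with probability at least $1/2$, and then we accept. Rounding the Bernoulli means changes this probability negligibly. The simulation knows the parameters and can reveal them to the learner.

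Now choose $M=\lceil k^{2/r}\rceil$. Then $L=\Theta(k^{(r+2)/r})$ and $G=\Theta(k)=\Theta(L^{r/(r+2)})$. An efficient learner whose loss is a small enough multiple of $L^{r/(r+2)}$ would therefore put 3-SAT in $\mathrm{RP}$. ∎

## Appendix D: Proof of Theorem 4

**Part (a).** Put $m=L^p$, $\epsilon=m^{-2/r}$, and $\rho=2Am^{-1/r}$. We give a planner with error $CL\rho^2$ on $(r,\epsilon)$-flat inputs.

A placement is determined by a position and at most three items, so there are at most $LK^3$ placements. Enumerate all sequences of at most $m$ placements as candidate centers $(i_c,g_c)$. For each sequence, give a placement the type of the first center to which it is $\rho$-close, if there is one. Enumerate all vectors $(N_c)$ of nonnegative integers with sum $L$. For each vector, solve two problems.

1. Among lists with exactly $N_c$ placements of each type $c$, maximize $U(a)-\sum_l\langle g_{c(a,l)},v_{a^l}\rangle$. This is a dynamic program whose state holds the position, two consecutive items, and the type counts so far.
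2. Choose distinct items, $N_c$ of them for each type $c$, to maximize the sum of $\langle g_c,v_j\rangle$. Item $j$ may serve type $c$ only if $D(j,i_c)\le\rho$. This is a bipartite matching problem.

When both problems are feasible, put the items from the second into the positions of their types in the first. Return the best ranking found. Since $K>L$, the running time is $K^{O(m)}\mathrm{poly}(d)$.

Let $a_\star$ maximize $U$ over rankings. By Lemma 2, a $\rho$-net of its placements has at most $m$ centers. For this net and the type counts of $a_\star$, the ranking $a_\star$ supplies a feasible solution to both problems, and the two objective values sum to $U(a_\star)$. Equation (3) shows that the output has value at least $U(a_\star)-(1+4\beta)L\rho^2$.

Use this planner in DistinctUCB with tolerance $\epsilon$. Equation (12) gives loss $CL^{1-2p/r}$.

**Part (b).** We may assume $p'>0$. Choose $p''$ with $\max\{p',r/(r+2)\}<p''<p$, and apply Lemma 5 with $M=\lceil k^{1/p''-1}\rceil$. Then

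$$L=\Theta(k^{1/p''}),\qquad G=\Theta\big(\min\{L^{p''},L^{1-2p''/r}\}\big)=\Theta(L^{1-2p''/r}).$$

For large formulas, a loss of $O(L^{1-2p/r})$ is below $G/8$. The simulation in Appendix C.3 then decides the formula in randomized time

$$\exp\big(O(L^{p'}\log L)\big)=\exp\big(O(k^{p'/p''}\log k)\big)=2^{o(n)}.$$

This contradicts randomized ETH.

**Part (c).** In time $2^{O(L)}\mathrm{poly}(K)$, one can construct a family of colorings $[K]\to[L]$ such that every set of $L$ items receives distinct colors under some member (Alon, Yuster, and Zwick 1995). For each coloring, a dynamic program over the set of used colors and the last item maximizes $U$ among lists with distinct colors. The best result is an optimal ranking. Use this planner with infinite tolerance, and sum (11) with $\Delta=0$. ∎

## Appendix E: Longer Windows of Neighbors

Fix $2\le S\le L$. Let $x^l(a)=\sum_{j=0}^{S-1}w_{l,j}v_{a^{l-j}}$, where $w_{l,0}=1$, the other weights are at most $m_3$ in absolute value, and $a^l=0$ for $l\le0$. Theorems 1 and 2 hold with running time multiplied by $K^{O(S)}$ and constants that also depend on $S$. The proofs change as follows.

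- Super-arms are $S$-tuples, and the vertices of the layered graph record the last $S-1$ items. Replacing one item affects at most $S$ terms, so the penalty in $J$ and $H$ becomes $2S$.
- The gradient is $g^l=\sum_jw_{l+j,j}h^{l+j}$. In $\beta$, in $\Gamma$, and in Assumption 1, replace $1+m_3$ by $1+(S-1)m_3$. Lemma 1 follows from the same weighted Cauchy–Schwarz inequality.
- Each gradient combines at most $S$ members of $\mathcal P$, which changes only the constants in Lemma 2.
- In Step 4 of Lemma 3, at most $S-1$ terms differ at each end of a block. The cost per block is therefore $4(S-1)$.
- DistinctUCB explores only super-arms with distinct items. Since $K>S$, every $v_j-v_{j'}$ is a difference of the features of two such super-arms that share their earlier entries.

Setting the extra weights to zero shows that Theorem 3 applies unchanged. The optimal efficient loss is thus $\Theta(L^{r/(r+2)})$ for every fixed window, unless $\mathrm{NP}=\mathrm{RP}$.
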